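\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\minwalks}{\operatorname{minwalks}}
\newcommand{\walks}{\operatorname{walks}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vm}{V_{\operatorname{Max}}}
\newcommand{\vn}{V_{\operatorname{Min}}}
\newcommand{\emx}{E_{\operatorname{Max}}}
\newcommand{\emn}{E_{\operatorname{Min}}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Connecting Strategy Improvement and the Simplex Algorithm
through Shortest Path Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maat associated with every nondegenerate longest shortest path problem a
linear program on which the simplex algorithm makes exactly the moves of
strategy improvement. Its coefficients are infinite sums over walks, and
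depend on a sufficiently large parameter $t$. We give a short,
self-contained proof of this theorem, for the same linear program and under
the same hypotheses. Nondegeneracy forces the edges that are tight for a
strategy to form a tree, and a walk is determined by the edges it uses
outside this tree. Consequently, one geometric series both proves that the
sums converge and determines the signs of all reduced costs. The proof also
shows how large $t$ has to be: it suffices that $t>|\emn|-|\vn|+1$, whatever
the edge weights, and this bound is sharp.
\end{abstract}

\section{Introduction}
Strategy improvement solves a game by changing a strategy one edge at a time.
The simplex algorithm solves a linear program (LP) by changing a basis one
column at a time. This resemblance has guided the construction of hard
instances for pivot rules, such as those of Friedmann, Hansen and Zwick
\cite{FHZ}.

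Maat \cite[Thm.~3.4]{Maat} turned the resemblance into an exact
correspondence for longest shortest path problems (LSPs), a class of games to
which parity and mean payoff games reduce. Given a nondegenerate LSP, he
constructs an LP whose feasible bases are the admissible strategies of the
Maximizer, and whose improving variables are the improving edges. Disser,
Loho, Maat and Mosis \cite{DLMM} use this theorem to carry a lower bound for a
whole class of pivot rules from games over to LPs.

The construction replaces the minimum of the weights $w(P)$ of a family of
walks by the sum of the numbers $t^{-w(P)}$. Most of the proof in \cite{Maat}
goes into handling these sums. Their convergence is derived from a
generalized ratio test and a recurrence obtained by inserting cycles into
walks. The basis matrix is inverted by a Neumann series, whose terms are
identified by induction with a further family of sums. The reduced costs are
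then computed, and a case analysis of pairs of shortest paths shows that
their leading terms do not cancel as $t\to\infty$.

\paragraph{Contributions.} We prove the full theorem from one observation:
the edges that are tight for the valuation of an admissible strategy form a
tree (Lemma~\ref{lem:tree}). Grouping walks by their number of edges outside
this tree bounds every sum by a geometric series (Lemma~\ref{lem:sum}). This
single estimate replaces the ratio test, the cycle recurrence and the
comparison of leading terms. The Neumann series and the induction are not
needed either, because one matrix product verifies the inverse of the basis
and gives the whole tableau at the same time. We rely only on textbook facts
about the simplex method, which are listed in Section~\ref{sec:prelim}. In
particular, we do not assume that strategy improvement is correct.

The shorter argument also gives a stronger statement. The unspecified large
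parameter of \cite{Maat} can be any real number $t>|\emn|-|\vn|+1$, and
Section~\ref{sec:sharp} shows that this bound cannot be lowered.

\paragraph{Related work.} The LP and the theorem are due to Maat, whose proof
is the only earlier one we are aware of. We keep three of his ingredients:
following two paths until they first meet, splitting a walk at its first
vertex not owned by the Minimizer, and the argument that feasible bases are
admissible strategies, which we only condense. The counting step in that
argument is classical for Leontief substitution systems \cite{Veinott}.
Earlier reductions from games to LPs that put the weights in the exponent are
those of Schewe \cite{Schewe} and of Allamigeon, Benchimol, Gaubert and
Joswig \cite{ABGJ}.

The tools we add come from shortest path algorithms. Reweighting edges by
distances is a standard device, see for example \cite{EK}. Encoding a walk by
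its edges outside a shortest path tree, called sidetracks, is the
representation used by Eppstein \cite{Eppstein} to list the $k$ shortest
paths. We use it to count walks instead.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Linear programs} have the form $\min\{c^Tx: Ax=b,\ x\geq0\}$,
where $A$ is a real matrix of full row rank. A \emph{basis} $\B$ is a set of
variables whose columns form an invertible matrix $B$. Its basic solution has
$x_B=B^{-1}b$ and all other variables zero, and $\B$ is \emph{feasible} if
this solution is nonnegative. The basic solutions of the feasible bases are
the vertices of the feasible region. The \emph{reduced cost} of variable $j$
is the entry $H_{1,j}=c_j-c_B^TB^{-1}A_j$ in the top row of the simplex
tableau. It vanishes for basic variables, and every solution of $Ax=b$
satisfies
\begin{equation}\label{eq:objective}
c^Tx=c_B^TB^{-1}b+\sum_{j\notin\B}H_{1,j}\,x_j .
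\end{equation}
Suppose that $B^{-1}b>0$ for every feasible basis. Then the feasible region
is a simple polyhedron, since near each vertex it is the orthant of the
nonbasic variables. If the objective is also bounded below, then any variable
of negative reduced cost can be exchanged for a basic variable so that the
basis stays feasible and the objective strictly decreases. The simplex
algorithm repeats such \emph{pivots}, and so it reaches a basis without
negative reduced costs after finitely many steps.

\paragraph{Longest shortest path problems} go back to Bj\"orklund and
Vorobyov \cite{BV}, and we use the version in \cite{Maat}. Let $G=(V,E)$ be a
finite simple directed graph with weights $w:E\to\mathbb{Z}$. The set $V$ is
partitioned into the Maximizer's vertices $\vm$, the Minimizer's vertices
$\vn$, and a sink $\top$. The sink is the only vertex without outgoing
edges.\footnote{In \cite{Maat} the sink carries a loop of weight $0$. That
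loop is exempt from all conditions on cycles and is not used by the walks
that are summed, so we omit it.} The edges leaving $\vm$ and $\vn$ form the
sets $\emx$ and $\emn$. The weight of a walk is the sum of its edge weights,
counted with multiplicity. Walks with no edges are allowed, and a path is a
walk without repeated vertices.

A \emph{strategy} of a player is a set consisting of one outgoing edge for
each vertex of that player. A Maximizer strategy $\sigma$ is
\emph{admissible} if all cycles of $G_\sigma=(V,\sigma\cup\emn)$ have positive
weight. A Minimizer strategy $\tau$ is admissible if all cycles of
$(V,\tau\cup\emx)$ have negative weight. We call $G$ an \emph{LSP} if each
player has an admissible strategy.

\paragraph{Strategy improvement} moves between admissible Maximizer
strategies. For such a strategy $\sigma$, let $\val_\sigma(u)$ be the minimum
weight of a $u,\top$-path in $G_\sigma$. Such a path exists: if $\tau$ is an
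admissible Minimizer strategy, then a cycle in $\sigma\cup\tau$ would be both
positive and negative, so following $\sigma\cup\tau$ from $u$ leads to
$\top$. The \emph{slack} of an edge $e=(u,v)\in E$ is the integer
\[
r_\sigma(e)=w(e)+\val_\sigma(v)-\val_\sigma(u).
\]
An edge $e\in\emx$ is \emph{improving} if $r_\sigma(e)>0$. As long as
improving edges exist, the algorithm picks one of them, say $e$, and passes
to the strategy $\sigma[e]$ in which $e$ replaces the edge of $\sigma$ with
the same tail.

\section{From shortest path trees to pivots}
In this section we state and prove Maat's theorem. Throughout, the LSP is
nondegenerate in the sense of \cite[Def.~3.1]{Maat}.

\begin{definition}
An LSP is \emph{nondegenerate} if
\begin{itemize}
\item[(N1)] no cycle has weight $0$, and
\item[(N2)] two distinct paths with the same start, the same end and no common
internal vertex never have equal weight.
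\end{itemize}
\end{definition}

We set $q=|\emn|-|\vn|\geq0$ and fix any real number
\[
t>q+1 .
\]
For $u,v\in V$ and an admissible Maximizer strategy $\sigma$, define
\[
\minwalks_{uv}=\sum_{\substack{u,v\text{-walks }P\\ \text{in }(V,\emn)}}t^{-w(P)},
\qquad
\walks^\sigma_{uv}=\sum_{\substack{u,v\text{-walks }P\\ \text{in }G_\sigma}}t^{-w(P)} .
\]
All terms are positive, so these sums may be rearranged freely. To bound
them, we note that slacks telescope: every $u,v$-walk $P$ in $G$ satisfies
\begin{equation}\label{eq:telescope}
w(P)=\val_\sigma(u)-\val_\sigma(v)+r_\sigma(P),
\end{equation}
where $r_\sigma(P)$ is the total slack of its edges. We call an edge of $G$
\emph{tight} if its slack is $0$, and a walk tight if all its edges are.

\begin{lemma}\label{lem:tree}
Let $\sigma$ be an admissible Maximizer strategy. Then all edges of
$G_\sigma$ have nonnegative slack. The tight edges of $G$ all lie in
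$G_\sigma$, and they form a spanning tree directed towards $\top$.
\end{lemma}
\begin{proof}
As the cycles of $G_\sigma$ are positive, $\val_\sigma(u)$ is also the
minimum weight of a $u,\top$-walk in $G_\sigma$. Hence slacks in $G_\sigma$
are nonnegative, and every $u\neq\top$ has a tight outgoing edge in
$G_\sigma$, namely the first edge of a shortest $u,\top$-path. A tight cycle
in $G$ would have weight $0$ by \eqref{eq:telescope}, so by (N1) there is
none.

It remains to show that no vertex $u$ has two tight outgoing edges in $G$.
If it does, continue both along tight edges to obtain two $u,\top$-paths. Cut
both paths at the first vertex $v\neq u$ of the first path that also lies on
the second. We get two distinct $u,v$-paths without common internal vertices.
By \eqref{eq:telescope} both have weight $\val_\sigma(u)-\val_\sigma(v)$,
which contradicts (N2).
\end{proof}

The tree gives us the only estimate we need.

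\begin{lemma}\label{lem:sum}
Let $\sigma$ be an admissible Maximizer strategy. Then $\walks^\sigma_{uv}$
and $\minwalks_{uv}$ are finite for all $u,v\in V$, and the numbers
$Z_u=t^{\val_\sigma(u)}\walks^\sigma_{u\top}$ satisfy $1\leq Z_u<t$.
\end{lemma}
\begin{proof}
The graph $G_\sigma$ has $|\vm|+|\emn|$ edges, of which $|\vm|+|\vn|$ belong
to the tree of Lemma~\ref{lem:tree}. Each of the other $q$ edges has slack at
least $1$. A walk inside the tree is determined by its endpoints, so a
$u,v$-walk in $G_\sigma$ is determined by its sequence of non-tree edges.
Thus at most $q^k$ of these walks take exactly $k$ steps outside the tree
(where $0^0=1$), and each of them has total slack at least $k$. By
\eqref{eq:telescope},
\[
t^{\val_\sigma(u)-\val_\sigma(v)}\walks^\sigma_{uv}
\;\leq\;\sum_{k\geq0}q^kt^{-k}\;=\;\frac{t}{t-q}\;<\;t .
\]
This proves finiteness, because $\minwalks_{uv}\leq\walks^\sigma_{uv}$. For
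$v=\top$ it gives $Z_u<t$. Finally, a shortest $u,\top$-path contributes $1$
to $Z_u$.
\end{proof}

We can now write down the LP of \cite{Maat}. It has a variable $x_e$ for each
$e\in\emx$, one more variable $z$, and a row for each vertex of
$U=\vm\cup\{\top\}$. Given any $b\in\mathbb{R}^U$ with positive entries, it
reads
\begin{equation}\label{eq:LP}
\min\ z\qquad\text{s.t.}\qquad
A\begin{bmatrix}x\\ z\end{bmatrix}=b,\qquad x\geq0,\quad z\geq0 .
\end{equation}
For $i\in U$ and $e=(u,v)\in\emx$, and with $\delta$ the Kronecker delta, the
entries of $A$ are
\[
A_{ie}=\delta_{ui}-t^{-w(e)}\minwalks_{vi},\qquad A_{iz}=\delta_{\top i}.
\]
We say that $x_e$ \emph{belongs to} the tail of $e$, and that $z$ belongs to
$\top$. For a Maximizer strategy $\sigma$, the set
$\B_\sigma=\{x_e:e\in\sigma\}\cup\{z\}$ contains exactly one variable
belonging to each vertex of $U$. We index its columns by these vertices.

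\paragraph{Proving the main theorem.} The following is
\cite[Thm.~3.4]{Maat}, with ``$t$ sufficiently large'' replaced by an
explicit bound.

\begin{theorem}\label{thm:main}
Consider the LP \eqref{eq:LP} of a nondegenerate LSP, with $b>0$ and
$t>|\emn|-|\vn|+1$.
\begin{enumerate}
\item If $\sigma$ is an admissible Maximizer strategy, then $\B_\sigma$ is a
basis, and its matrix satisfies $(B^{-1})_{ij}=\walks^\sigma_{ji}$ for all
$i,j\in U$.
\item The feasible bases are exactly the sets $\B_\sigma$ with $\sigma$
admissible, and the feasible region is a simple polyhedron.
\item At a feasible basis $\B_\sigma$, an edge $e\in\emx$ has $H_{1,e}<0$ if
and only if it is improving for $\sigma$. The LP has exactly one optimal
solution, and this solution is a vertex.
\end{enumerate}
Moreover, $\sigma\mapsto\B_\sigma$ induces a bijection between the runs of
strategy improvement and the runs of the simplex algorithm on \eqref{eq:LP}.
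\end{theorem}

\begin{proof}
\emph{Item 1.} Let $R$ be the matrix with entries
$R_{ij}=\walks^\sigma_{ji}$ for $i,j\in U$. A walk in $G_\sigma$ from
$v\in V$ to $i\in U$ splits, at its first vertex $j\in U$, into a $v,j$-walk
in $(V,\emn)$ and a $j,i$-walk in $G_\sigma$. Every such pair arises exactly
once, since no edge of $\emn$ leaves $U$. Therefore
$\sum_{j\in U}\minwalks_{vj}\walks^\sigma_{ji}=\walks^\sigma_{vi}$, and for
every $e=(u,v)\in\emx$ we obtain
\begin{equation}\label{eq:product}
(RA)_{ie}=\walks^\sigma_{ui}-t^{-w(e)}\walks^\sigma_{vi}.
\end{equation}
If $e\in\sigma$, then every walk from $u$ in $G_\sigma$ that has an edge
begins with $e$. Only the walk with no edges survives the subtraction, so
$(RA)_{ie}=\delta_{ui}$. Also
$(RA)_{iz}=\walks^\sigma_{\top i}=\delta_{\top i}$. Hence $RB=I$. In
particular, $A$ has full row rank.

\emph{Item 2.} If $\sigma$ is admissible, then $R\geq I$ entrywise, so
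$B^{-1}b\geq b>0$ and $\B_\sigma$ is feasible.

Conversely, take the basic solution of a feasible basis $\B$, and let $y_i$
be the sum of the variables belonging to $i\in U$. Row $i$ of \eqref{eq:LP}
says that
\begin{equation}\label{eq:row}
y_i=b_i+\sum_{e=(u,v)\in\emx}t^{-w(e)}\minwalks_{vi}\,x_e\;>\;0 .
\end{equation}
So a positive variable belongs to each $i\in U$. As $|\B|=|U|$, these
variables make up all of $\B$. Thus $\B=\B_\sigma$ for a strategy $\sigma$.
Moreover, all basic variables are positive, so the polyhedron is simple.

To see that $\sigma$ is admissible, let $C$ be a cycle of $G_\sigma$. If $C$
avoids $\vm$, then it also lies in the graph of an admissible strategy, and
so $w(C)>0$. Otherwise, cut $C$ at its Maximizer vertices. A piece $P$ from
$u$ to $i$ consists of an edge $e=(u,v)\in\sigma$, for which $x_e=y_u$,
followed by a $v,i$-walk in $(V,\emn)$. Hence \eqref{eq:row} gives
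$y_i>t^{-w(P)}y_u$. Multiplying over all pieces yields $1>t^{-w(C)}$, so
again $w(C)>0$.

\emph{Item 3.} Let $e=(u,v)\in\emx$. Since the objective is $z$, we have
$H_{1,e}=-(RA)_{\top e}$. In the notation of Lemma~\ref{lem:sum}, equation
\eqref{eq:product} becomes
\[
t^{\val_\sigma(u)}H_{1,e}=t^{-r_\sigma(e)}Z_v-Z_u,
\qquad\text{with } 1\leq Z_u,Z_v<t .
\]
The right side is negative if $r_\sigma(e)\geq1$, and positive if
$r_\sigma(e)\leq-1$. If $r_\sigma(e)=0$, then $e\in\sigma$ by
Lemma~\ref{lem:tree}, so $x_e$ is basic and $H_{1,e}=0$. This proves the
equivalence, and it shows that no nonbasic variable has reduced cost $0$.

The objective is bounded below by $0$. By item 2, the simplex algorithm can
therefore be started at an admissible strategy, and it ends at a feasible
basis without negative reduced costs. All nonbasic reduced costs are then
positive, so by \eqref{eq:objective} the vertex of this basis is the only
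optimal solution.

\emph{Conclusion.} By item 2, the two algorithms have corresponding starting
points. By item 3, they choose from the same edges at $\sigma$ and at
$\B_\sigma$, so they also stop together. A pivot on $x_e$ leads to a feasible
basis that contains $x_e$ and lies in $\B_\sigma\cup\{x_e\}$. By item 2, this
basis can only be $\B_{\sigma[e]}$, and $\sigma[e]$ is admissible. Thus the
runs correspond step by step.
\end{proof}

Equation \eqref{eq:product} lists all entries of $B^{-1}A$ in the columns of
the edges, and the basic variables are given by $Rb$. So the formulas for the
simplex tableau, which are derived in \cite{Maat} as a separate theorem, need
no further proof.

\subsection{Choosing the parameter}\label{sec:sharp}
For no $q\geq1$ can the bound $t>q+1$ be lowered. Take one Maximizer vertex
$u$, Minimizer vertices $v_0,\dots,v_q$, and the following edges, where
$1\leq i\leq q$:
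\begin{itemize}
\item $(u,v_0)$ and $(v_0,v_i)$, of weight $1$;
\item $(u,\top)$, $(v_0,\top)$ and $(v_i,v_0)$, of weight $0$.
\end{itemize}
Here $|\emn|-|\vn|=q$. All cycles have weight $1$, and the Minimizer removes
all of them by choosing $(v_0,\top)$. The only two distinct paths with the
same start and end lead from $u$ to $\top$, and they have weights $0$ and
$1$. So this is a nondegenerate LSP.

For $\sigma=\{(u,\top)\}$ the edge $e=(u,v_0)$ is improving, and
\[
\minwalks_{v_0\top}=\walks^\sigma_{v_0\top}=\sum_{k\geq0}q^kt^{-k}.
\]
If $0<t\leq q$, this series diverges and the LP is undefined. If
$q<t\leq q+1$, then $H_{1,e}=\frac{1}{t-q}-1\geq0$, so item 3 fails.

\section{Discussion and future work}
We used nondegeneracy once, to show that the tight edges form a tree. The
tree bounds the sums over walks, and it also rules out reduced costs equal to
zero outside the basis. The resulting bound on $t$ depends neither on the
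weights nor on $b$. Under an edge-weight change that keeps the LSP
nondegenerate, one can therefore keep the same value $t=q+2$. The weights
still appear as exponents, however, so the coefficients of the LP can have
exponentially many digits when the weights are written in binary. It would be
interesting to know for which games the same feasible bases and improving
pivots can be realized by an LP of polynomial encoding length.

\begin{thebibliography}{9}
\bibitem{ABGJ}
X.~Allamigeon, P.~Benchimol, S.~Gaubert and M.~Joswig.
Combinatorial simplex algorithms can solve mean payoff games.
\emph{SIAM Journal on Optimization} 24(4):2096--2117, 2014.

\bibitem{BV}
H.~Bj\"orklund and S.~Vorobyov.
A combinatorial strongly subexponential strategy improvement algorithm for
mean payoff games.
\emph{Discrete Applied Mathematics} 155(2):210--229, 2007.

\bibitem{DLMM}
Y.~Disser, G.~Loho, M.~Maat and N.~Mosis.
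Lower bounds for ranking-based pivot rules.
In \emph{STACS 2026}, LIPIcs 364, article 31. Full version arXiv:2512.16684.

\bibitem{EK}
J.~Edmonds and R.~M.~Karp.
Theoretical improvements in algorithmic efficiency for network flow problems.
\emph{Journal of the ACM} 19(2):248--264, 1972.

\bibitem{Eppstein}
D.~Eppstein.
Finding the $k$ shortest paths.
\emph{SIAM Journal on Computing} 28(2):652--673, 1998.

\bibitem{FHZ}
O.~Friedmann, T.~D.~Hansen and U.~Zwick.
Subexponential lower bounds for randomized pivoting rules for the simplex
algorithm.
In \emph{STOC 2011}, pages 283--292.

\bibitem{Maat}
M.~Maat.
Connecting strategy improvement, the simplex algorithm and lopsidedness.
arXiv:2509.16075, 2025.

\bibitem{Schewe}
S.~Schewe.
From parity and payoff games to linear programming.
In \emph{MFCS 2009}, LNCS 5734, pages 675--686.

\bibitem{Veinott}
A.~F.~Veinott, Jr.
Extreme points of Leontief substitution systems.
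\emph{Linear Algebra and its Applications} 1(2):181--194, 1968.
\end{thebibliography}

\end{document}
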